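# Port Oracles for Networks with Diodes: Membership Query Bounds Exponential in the Number of Diodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with terminals $s$ and $t$ and $m$ edges, of which $d$ are directed, the *port oracle* tells whether a chosen set of edges contains an $s$-$t$ path that respects the directions. This models a box of $m$ switches, $d$ of which are each wired in series with a diode. For $d=0$, results of Coullard and Hellerstein show that polynomially many queries suffice to learn the oracle and to test independence in the associated connected matroid. Our first result is that neither conclusion extends to directed edges. For $m\ge 2d$, both problems require $2^{\Omega(d)}$ queries, even for randomized algorithms that are told which edges are directed. Our second result is that $2^{O(d)}m^{O(1)}$ queries suffice for learning, even if neither $d$ nor the set of directed edges is known. This upper bound counts queries only, and does not bound running time. Thus networks with at most $d$ diodes are learnable with polynomially many membership queries if and only if $d=O(\log m)$.

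## 1 Introduction

Given a graph with terminals $s$ and $t$, add an edge $e$ joining the terminals. The $s$-$t$ paths then correspond to the circuits through $e$, which form a *port* of the graphic matroid. Coullard and Hellerstein [3] gave two polynomial algorithms that use only an oracle for a port. One learns the port of any binary matroid. The other tests independence in any connected matroid. They closed by asking which generalizations of switch configurations can be learned efficiently.

In this paper we allow some switches to conduct in one direction only, and we call these switches *diodes*. If every switch is a diode and $e$ is directed from $t$ to $s$, the oracle describes the positive circuits through $e$ of an oriented graphic matroid. We determine, up to a constant factor, how many diodes a learner making polynomially many queries can tolerate.

We first construct networks with $15k+3$ edges and $9k+2$ diodes on which learning requires $2^k/3$ queries (Theorem 5.1). The same number is needed just to decide whether two named edges are independent. This holds although the matroids are connected and, within our family, the oracle determines the answer.

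We then show that the exponent has the right order. Every network with $m$ edges and $d$ diodes can be distinguished from all inequivalent networks by $O(2^{10d}m^5)$ queries (Theorem 7.1). It can be learned, with no prior information about its diodes, by $O(2^{10d}m^7\log m)$ queries and unrestricted computation (Theorem 7.2).

Section 2 reviews earlier work. Sections 3 and 4 fix the terminology and the model. Section 5 contains the lower bound, and Sections 6 and 7 the upper bound.

## 2 Computational learning theory and networks with diodes

A membership query asks for the value of a hidden boolean function at a chosen point. Angluin, Hellerstein, and Karpinski [2] used such queries to learn monotone read-once formulas, or equivalently series-parallel networks, in polynomial time. Raghavan and Schach [12] extended this to all undirected networks. Coullard and Hellerstein [3] extended it to all binary matroid ports, with $O(m^2)$ queries.

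Two limits are noted in [3]. General matroid ports are too numerous to learn. Also, some classes in which a switch makes a contact in both of its positions are hard for membership queries. Neither observation applies here. Our functions are monotone, each variable controls one edge, every edge can be switched off, and there are only $2^{O(m\log m)}$ networks. We know of no earlier superpolynomial lower bound for this class, and of no earlier polynomial upper bound even for one diode. Work on learning digraphs by path queries [8] uses a different oracle, in which the learner names two vertices.

The algorithms of [3] are constructive forms of Lehman's theorem [9] that a port determines a connected matroid. With diodes, that theorem fails. Consider the network
$$s\to1,\quad 1\to2,\quad 2\to3,\quad 3\to t,\quad s\to3,\quad 1\to t,\quad 3\to4,\quad 4\to1 .$$
It has four directed $s$-$t$ paths, which cover its edges. Identifying vertices 2 and 4 changes the matroid but not these paths. Our upper bound must therefore work without recovering the matroid.

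We borrow several ideas. The gadget in Section 5 forces a path from both ends, in the manner of the switch of Fortune, Hopcroft, and Wyllie [4]. The counting argument that follows it is the standard one of Angluin [1]. Adding ears with the help of a test set is the strategy of [3], although our test set is different. Our certificates are teaching sets in the sense of Goldman and Kearns [5]. The passage from certificates to learning follows Moshkov [10], Hegedüs [6], and Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [7].

## 3 Network definitions

A *network* $G$ on $E$ is a loopless graph with edge set $E$ and distinct terminals $s,t$, in which some edges, the *diodes*, are directed. Parallel edges are allowed. We write $m=|E|$.

Paths are simple, are taken in the underlying undirected graph, and are identified with their edge sets. The subpath of $P$ from $x$ to $y$ is $P[x,y]$. A path *conducts* if it traverses each of its diodes forward. A *route* is a conducting path from $s$ to $t$. A set $X\subseteq E$ is *true* in $G$, written $f_G(X)=1$, if it contains a route, and is *false* otherwise. The routes are the minimal true sets.

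Two networks on $E$ *agree within* $Y$ if their functions are equal on every subset of $Y$. Equivalently, they have the same routes inside $Y$. Two edge sets *meet* if they share an edge.

Let $e\notin E$ be an extra edge joining $s$ and $t$. A *circuit* is the edge set of a cycle in the underlying graph of $G+e$, and a set is *independent* if it contains no circuit. A set of at least two edges is *2-connected* if any two of its edges lie on a circuit inside the set. A *block* of a graph is a maximal 2-connected edge set, or a single edge lying on no cycle.

An *ear* of a subgraph is a path that has its two distinct ends in the subgraph, and has no other vertex or edge in it. A 2-connected graph can be built from any of its circuits by adding ears. An ear $Z$ of an $s$-$t$ path $P$ is read from its earlier end on $P$ to its later end. It *skips* the edges of $P$ between these ends. Replacing those edges by $Z$ gives an $s$-$t$ path $P_Z$.

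**Claim 3.1**

*(a) Let $x$ be an edge of an $s$-$t$ path $P$. A path that avoids $x$, and goes from a vertex of $P$ before $x$ to a vertex of $P$ after $x$, traverses forward some ear of $P$ that skips $x$.*

*(b) Let $B$ be 2-connected, let $P$ have at least two vertices in $B$, and let $z$ be a vertex of $B$ not on $P$. Then some ear of $P$ inside $B$ passes through $z$. If $B$ has a path from $z$ to $w$ whose only vertex on $P$ is $w$, the ear can be chosen to have $w$ as an end.*

*(c) If two routes traverse an edge $y$ in opposite directions, their union minus $y$ is true.*

**Proof.** For (a), take two consecutive visits to $P$, the first before $x$ and the second after it. The first part of (b) is Menger's theorem. For the second part, follow the given path from $w$ until it reaches the ear, and use it to replace one end of the ear while keeping $z$. For (c), join the part of one route before $y$ to the part of the other after $y$. □

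We also use Whitney's theorem ([13]; see [11], Section 5.3). It states that two 2-connected graphs with the same edges and circuits differ by a sequence of *twists*. A twist splits the graph into two edge-disjoint parts sharing exactly two vertices, and reattaches one part with these two vertices interchanged.

**Claim 3.2** *Suppose $H+e$ is 2-connected in $G$ and has the same circuits in $G'$. Then $H$ contains the same $s$-$t$ paths in both networks, and the following hold.*

*(a) Two of these paths traverse a common edge in the same direction in $G$ if and only if they do so in $G'$.*

*(b) Two of these paths traverse two common edges in the same order in $G$ if and only if they do so in $G'$.*

*(c) Let $P\subseteq H$ be a route of $G$ containing every diode of $G$ that lies in $H$. Let $W\subseteq H$ be an $s$-$t$ path that, in $G'$, traverses each edge of $P\cap W$ as $P$ does. Then $W$ is a route of $G$.*

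**Proof.** The $s$-$t$ paths correspond to the circuits through $e$. In each twist, regard the part not containing $e$ as the part that moves. An $s$-$t$ path either uses no edge of that part or crosses it in one subpath, which the twist reverses. So the twist reverses the direction of a given edge on all paths or on none. The same holds for the order of a given pair of edges. Interchanging $s$ and $t$ also has these properties. This proves (a) and (b), and (c) follows from (a). □

## 4 Computational model

An algorithm is given $E$ and an oracle for $f_G$. It cannot see the vertices of $G$. It *learns* $G$ if it outputs some representation of $f_G$. We count oracle calls in the worst case and do not restrict other computation. A randomized algorithm must succeed with probability at least $2/3$ on every input.

## 5 Constructing Networks That Are Hard to Learn

Fix $k\ge1$. The vertices are $s_0,\dots,s_k$ and $t_0,\dots,t_k$, together with $x_i^c,p_i^c,q_i^c$ for $1\le i\le k$ and $c\in\{0,1\}$. The terminals are $s_0$ and $t_0$. For each $i$ and $c$ there are three undirected edges
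$$s_{i-1}x_i^c,\qquad x_i^ct_{i-1},\qquad p_i^cq_i^c$$
and four diodes
$$x_i^c\to p_i^c,\qquad p_i^c\to s_i,\qquad t_i\to q_i^c,\qquad q_i^c\to x_i^{1-c}.$$
There is also an undirected edge $s_kt_k$. Call this network the *frame*.

For a *key* $\kappa\in\{0,1\}^k$, form $G_\kappa$ by adding the diodes
$$h_0:s_k\to p_1^{\kappa_1},\qquad h_i:q_i^{\kappa_i}\to p_{i+1}^{\kappa_{i+1}}\quad(1\le i<k),\qquad h_k:q_k^{\kappa_k}\to t_k .$$
The names $h_0,\dots,h_k$ do not depend on the key. Let $g(X)=1$ if $X$ contains a route of the frame, and $g(X)=0$ otherwise.

For $c=(c_1,\dots,c_j)$, define the vertex-disjoint conducting paths
$$S(c)=s_0\,x_1^{c_1}p_1^{c_1}s_1\cdots x_j^{c_j}p_j^{c_j}s_j,\qquad T(c)=t_j\,q_j^{c_j}x_j^{1-c_j}t_{j-1}\cdots q_1^{c_1}x_1^{1-c_1}t_0 .$$

**Lemma 5.1** *Exactly one route $Q_\kappa$ of $G_\kappa$ is not a route of the frame. It contains $h_0,\dots,h_k$, begins with $S(\bar\kappa)$, and ends with $T(\bar\kappa)$, where $\bar\kappa_i=1-\kappa_i$.*

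**Proof.** Let $Q$ be a route containing some $h_i$. We show by induction on $j\le k$ that $Q$ begins with $S(c)$ and ends with $T(c)$, for some $c$ of length $j$. This is trivial for $j=0$. Suppose it holds for $j-1$.

The route must leave $s_{j-1}$ for some $x_j^a$, and must enter $t_{j-1}$ from some $x_j^b$. If $a=b$, then $Q$ lies in the frame. So $b=1-a$. The successor of $x_j^a$ must now be $p_j^a$, and the predecessor of $x_j^{1-a}$ must be $q_j^a$.

No $h_i$ leaves a $p$-vertex or enters a $q$-vertex. So $p_j^a$ is followed by $q_j^a$ or $s_j$, and $q_j^a$ is preceded by $p_j^a$ or $t_j$. If $Q$ used $p_j^aq_j^a$, it would lie in the frame. The induction step follows, with $c_j=a$.

For $j=k$, the only vertices outside $S(c)$ and $T(c)$ are the $p_i^{1-c_i}$ and the $q_i^{1-c_i}$. The rest of $Q$ is not the edge $s_kt_k$, so it starts with $h_0$. It is then forced to continue along $p_1^{\kappa_1}q_1^{\kappa_1},h_1,\dots,p_k^{\kappa_k}q_k^{\kappa_k},h_k$. This is possible exactly when $c=\bar\kappa$. □

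**Lemma 5.2** *If $g(X)=0$, then $X$ contains $S(\bar\kappa)\cup T(\bar\kappa)$ for at most one key $\kappa$.*

**Proof.** Suppose $X$ contains these paths for two keys that first differ in position $j$. Then $X$ contains their common parts from $s_0$ to $s_{j-1}$ and from $t_{j-1}$ to $t_0$. It also contains $s_{j-1}x_j^0$ and $x_j^0t_{j-1}$, one from each key. Together these form a route of the frame. □

Now replace $h_k$ by two diodes $h,h'$ with the same direction, either in parallel or in series. Let $\mathcal F_k$ be the resulting family of $2^{k+1}$ networks. Each has $15k+3$ edges and the same set of $9k+2$ diodes. Every edge lies on a route, so the graphic matroid of each network, with $e$ added, is connected.

The pair $\{h,h'\}$ is independent exactly in the series case, which is also exactly when some route contains both edges. So within $\mathcal F_k$ the oracle determines whether the pair is independent.

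**Theorem 5.1** *A randomized algorithm that decides, for every network in $\mathcal F_k$, whether $\{h,h'\}$ is independent makes at least $2^k/3$ queries. Consequently, for $d\ge11$ and $m\ge 2d$, learning networks with $m$ edges and at most $d$ diodes requires at least $2^{\lfloor (d-2)/9\rfloor}/3$ queries, even if the set of diodes is given.*

**Proof.** Suppose the algorithm makes at most $N$ queries. Fix its random bits, and run it for at most $N$ queries with answers given by $g$. By Lemmas 5.1 and 5.2, each answer is correct for both networks of every key, with at most one exceptional key. Thus for all but $N$ keys the run is the same on the series and parallel networks, and is wrong on one of them.

The success probability on a uniformly random member of $\mathcal F_k$ is therefore at most $1/2+N/2^{k+1}$. Hence $N\ge2^k/3$.

A learner can decide the question without further queries. For general $m$ and $d$, take $k=\lfloor(d-2)/9\rfloor$ and pad the frame with undirected edges from $s_0$ to $t_0$. These add only one-edge routes. □

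The routes use each undirected edge of the construction in only one direction. We may therefore direct all edges without changing the functions. For fully directed networks this gives a lower bound of $2^{\Omega(m)}$, against the trivial upper bound of $2^m$.

## 6 Constructing a Test Set

In this section $G$ is a network with diode set $D$, where $|D|\le d$, and $U=E-D$. We compare $G$ with a network $G'$ on $E$ whose diodes are *arbitrary* in number and position. The aim is a small family of queries, depending only on $G$, that exposes an extra route of $G'$.

Although $f_G$ does not determine the matroid, it determines certain restrictions of it. For a route $P$ of $G$, let $H(P)+e$ be the block containing $e$ of the subgraph $(U\cup P)+e$. This block depends only on $P\cap D$. The first lemma recovers it one ear at a time.

**Lemma 6.1** *In $G$, let $P$ be a route, let $P\subseteq H\subseteq P\cup U$ with $H+e$ 2-connected, and let $R\subseteq U$ be an ear of $H$. Let $Z$ be an ear of $P$ with $R\subseteq Z\subseteq H\cup R$. Suppose that $G'$ agrees with $G$ within $P\cup Z$, and within $(H\cup R)-r$ for each $r\in R$. If $H+e$ has the same circuits in both networks, then so does $(H\cup R)+e$.*

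Such a $Z$ always exists: subdivide an edge of $R$ and apply Claim 3.1(b).

**Proof.** The only routes in $P\cup Z$ are $P$ and $W=P_Z$. From now on we work in $G'$. By Claim 3.1(a), $W$ contains a conducting ear of $P$. Substituting this ear into $P$ gives a route other than $P$, which must be $W$. So $Z$ is an ear of $P$ in $G'$ too, and $W=P_Z$ there.

Let $r_1$ and $r_2$ be the first and last edges of $R$ on $W$. Let $W^-$ be the part of $W$ before $r_1$, let $W^+$ be the part after $r_2$, and let $M$ be the set of remaining vertices of $W$. We claim that no vertex of $M$ is incident with $H$.

Suppose $z\in M$ is incident with $H$. In particular $r_1\ne r_2$. By Claims 3.1(b) and 3.2(c), some conducting ear of $P$ inside $H$ passes through $z$. Let $Y$ be its subpath through $z$ between consecutive visits to vertices of $P\cup W$ outside $M$. Say $Y$ runs from $c$ to $c'$.

- If $c$ is not on $W^+$, go from $s$ to $c$ along $W^-$ or $P$. Follow $Y$ to its first vertex in $M$, and finish along $W$. This route contains $r_2$ but not $r_1$.
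- If $c'$ is not on $W^-$, the symmetric construction gives a route containing $r_1$ but not $r_2$.
- Otherwise, follow $W[s,c']$, then $Y$ backward, then $W[c,t]$. This $s$-$t$ path lies in $H$. By Claim 3.2(c) it is a route of $G$, and hence of $G'$. So $Y$ also conducts backward, and the first case applies to its reverse.

In each case $G'$ has a route in $H\cup R$ containing some but not all of $R$. By hypothesis this is also a route of $G$, which is impossible because $R$ is an ear of $H$ there. The claim follows.

Thus $R$ is an ear of $H$ in $G'$ as well. In both networks, the binary cycle space of $(H\cup R)+e$ is spanned by that of $H+e$ together with $W+e$. □

**Corollary 6.2** *If $P$ is a route of $G$ and $G'$ agrees with $G$ within $U\cup P$, then $H(P)+e$ has the same circuits in both networks.*

**Proof.** Start with the common circuit $P+e$, and apply Lemma 6.1 along an ear decomposition. □

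The next lemma takes the place of circuit elimination.

**Lemma 6.3** *Suppose every route of $G$ is a route of $G'$. Let $P_0,P_1,P_2$ be routes of $G$ with $P_0\cap D\subseteq P_1\cup P_2$. Let $N$ be a set of edges such that each $y\in N$, for some choice of $\{i,j\}=\{1,2\}$, lies on a common initial or common final subpath of $P_0$ and $P_i$ in $G'$ and does not lie on $P_j$. Then $(P_0\cup P_1\cup P_2)-N$ is true in $G$.*

**Proof.** For such $y$ and $i$, the set $(P_0\cup P_i)-y$ is false in $G'$, and hence in $G$. By Claim 3.1(c), $P_0$ and $P_i$ traverse $y$ in the same direction in $G$.

Regard the three routes as unit flows in $G$. Then $P_1+P_2-P_0$ is a unit $s$-$t$ flow that is nonnegative on every diode and zero on $N$. Its support contains a route. □

In the next two lemmas, assume the following.

> (∗) The set $A\subseteq D$ is nonempty, and no route of $G$ contains all of $A$. The network $G'$ agrees with $G$ within $E-a$ for every $a\in A$, and $G'$ has a route containing $A$.

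Call a route of $G'$ *full* if it contains $A$. The routes of $G$ are exactly the routes of $G'$ that are not full. Paths and their order now refer to $G'$ unless we say otherwise.

Let $Q$ be a full route. A *shortcut* is a conducting ear $Z$ of $Q$ that skips an edge of $A$. Its *bypass* is $Q_Z$, which is a route of $G$. By Claim 3.1(a),
$$\text{every set that is true in } G \text{ contains a shortcut of } Q. \tag{1}$$

**Lemma 6.4** *On a full route $Q$, the start of every shortcut strictly precedes the end of every shortcut.*

**Proof.** Suppose not. Choose shortcuts $Z_1,Z_2$, where $Z_i$ runs from $\gamma_i$ to $\delta_i$, such that $\delta_1\le\gamma_2$ on $Q$ and $Q[\delta_1,\gamma_2]$ is as short as possible. Let $P_1,P_2$ be their bypasses. Let $y_1$ be the first edge of $Z_1$ and $y_2$ the last edge of $Z_2$.

If the two shortcuts are internally disjoint, let $P_0$ be the route that takes both. Otherwise, let $P_0$ follow $P_1$ to the first internal vertex of $Z_1$ lying on $Z_2$, and then follow $P_2$. In both cases $P_0\subseteq P_1\cup P_2$ is a route that is not full, and Lemma 6.3 applies with $N=\{y_1,y_2\}$.

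By (1), the set $(Z_1\cup Z_2)-N$ contains a shortcut $Z_3$. Its ends can only be $\delta_1$ and $\gamma_2$. So $\delta_1<\gamma_2$, and the pair $Z_1,Z_3$ contradicts our choice. □

Suppose $G$ has a route, so that every full route has a shortcut. Let $u$ be the latest start and $v$ the earliest end of a shortcut of $Q$. We call $Q[u,v]$ the *middle* of $Q$. It has at least one edge, and every shortcut skips all of it.

Our queries will have to contain the middle without creating a shortcut. For this purpose, define a *piece* to be a single diode of $G$ or a block of the undirected subgraph $U$ of $G$. The pieces partition $E$.

**Lemma 6.5** *Let $Q$ be a full route whose middle is as short as possible. If the middle has at least two edges, then no piece meets both the middle and a bypass.*

**Proof.** Suppose the piece $B$ meets both. A bypass has no edge in the middle, so $B$ has at least two edges and is a 2-connected subset of $U$. For every route $P$ of $G$ that meets $B$, we have $B\subseteq H(P)$. By Corollary 6.2 and Claim 3.2(c), $B$ is 2-connected in $G'$, and $P_Z$ is a route of both networks for every ear $Z\subseteq B$ of $P$.

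Choose a vertex $z$ of $B$ strictly between $u$ and $v$. Let $b^-$ be the last edge of $A$ before $z$ on $Q$, and $b^+$ the first after $z$, when these exist. Let $Q^-$ be the part of $Q$ before $b^-$, and $Q^+$ the part after $b^+$.

Every bypass omits $b^-$ or $b^+$. Reversing all diodes and interchanging the terminals, in both networks, preserves our hypotheses. So we may assume that some bypass meeting $B$ omits $b^+$. Among these choose $P$ whose shortcut has the latest start $\gamma$. Let $K$ be the set of vertices of $Q$ strictly after $\gamma$ and before $b^+$. Then $z\in K$, no vertex of $K$ is on $P$, and
$$\text{no conducting ear of } Q \text{ from } K \text{ to } Q^+ \text{ meets } B. \tag{2}$$

*Step 1. Every ear $Z\subseteq B$ of $P$ through $z$ has both ends on $Q[s,\gamma]$ and has no vertex on $Q^+$.*

Let $Z$ run from $w'$ to $w$. If $w$ is not on $Q[s,\gamma]$, follow $P_Z$ from its last vertex in $K$ to its next vertex on $Q$. This subpath begins with an edge of $B$ and ends on $Q^+$, contrary to (2). So $w'<w\le\gamma$.

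We record a consequence of Lemma 6.3. Suppose $\rho$ is an internal vertex of $Z$ lying on $Q$, and $P_1=Q[s,w']\,Z[w',\rho]\,Q[\rho,t]$ is a route that is not full. Apply the lemma with $P_0=P_Z$, $P_2=P$, and $N=Z[w',\rho]\cup(P[w,t]-P_1)$. It shows that
$$Q[s,w]\cup Z[\rho,w]\cup Q[\rho,t]\ \text{ is true in } G. \tag{3}$$

Now suppose $Z$ visits $Q^+$. By (2), all such visits precede all visits to $K$. Let $\rho$ be the first visit to $Q^+$. Then $Z[w',\rho]$ is a shortcut, so (3) holds. A route inside the set in (3) must follow $Q$ to $w$. It must then run backward along $Z$, through $z$, at least until it reaches $Q^+$. This contradicts (2), and Step 1 is proved.

By Claim 3.1(b), an ear as in Step 1 exists. Fix one, $Z$, whose end $w$ is as late as possible. Let $z'$ be the first vertex of $Z$ that lies on $Q$ strictly after $u$. By Step 1, $z'$ precedes $b^+$. The path
$$Q'=Q[s,w']\,Z[w',z']\,Q[z',t]$$
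is a route.

*Step 2. The route $Q'$ is not full, and $Z$ contains a shortcut of $Q$ that skips $b^-$.*

Suppose $Q'$ is full. The path $P_Z[z',t]$ avoids $b^+$ and all vertices of $Q'$ before $z'$. So $Q'$ has a shortcut starting at $z'$ or later.

Next take a shortcut $Y$ of $Q$ ending at $v$, and an edge $a\in A$ that it skips. Let $v'$ be the later of $v$ and $z'$ on $Q$. Since $a\notin B$, the edge $a$ precedes $v'$ on $Q'$. The path $Q_Y[s,v']$ avoids $a$ and all vertices of $Q'$ after $v'$. So $Q'$ has a shortcut ending at $v'$ or earlier.

If $z'\ge v$, these two shortcuts contradict Lemma 6.4. If $z'<v$, the middle of $Q'$ lies in $Q[z',v]$, which contradicts the choice of $Q$. Hence $Q'$ is not full.

It follows that $Q[w',z']$ contains an edge of $A$. This edge precedes $b^+$, and therefore precedes $z$. By Claim 3.1(a), $Z[w',z']$ contains a shortcut skipping it. That shortcut ends at $v$ or later, so it skips $b^-$. This proves Step 2.

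*Step 3. A contradiction.*

By Step 2, some bypass meeting $B$ omits $b^-$. So the mirror images of Steps 1 and 2 apply. They give a path $Z'\subseteq B$ through $z$ that has no vertex on $Q^-$ and contains a shortcut skipping $b^+$. By the choice of $\gamma$, this shortcut starts on $Q[s,\gamma]$.

Thus $Z'$ contains a path from $z$ to a vertex $w^*$ of $P$ outside $Q^-$, with no other vertex on $P$. By Claim 3.1(b), $w^*$ is an end of an ear of $P$ in $B$ through $z$. By Step 1 and the choice of $Z$, we have $w^*\le w\le\gamma$. So $w$ is not on $Q^-$, and $Q^-$ lies on $P$.

Consequently $Z[z',w]$ has no vertex on $Q^-$ or $Q^+$, and contains no shortcut. But $Q'$ is not full, so (3) holds with $\rho=z'$. This contradicts (1). □

Call two pieces *equivalent* if they meet exactly the same routes of $G$.

**Lemma 6.6** *There are at most $7d+7$ equivalence classes of pieces.*

**Proof.** Call $s$, $t$, and the ends of the diodes of $G$ *special*. There are $\tau\le2d+2$ special vertices. Form the forest in which each block of $U$ is joined to its vertices. Each maximal undirected subpath of a route of $G$ joins two special vertices, and meets exactly the blocks on the forest path between them.

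Let $T$ be the union of all forest paths between special vertices. Its leaves are special, so at most $\tau$ of its nodes have degree three or more. These nodes and the special vertices cut $T$ into at most $2\tau$ paths. Blocks interior to the same path are equivalent, and so are all blocks outside $T$. Counting the diodes separately gives at most $\tau+2\tau+1+d$ classes. □

**Proposition 6.7** *Let $A\subseteq D$ be nonempty and contained in no route of $G$. There is a family of $O(2^{9d}m^3)$ sets, all false in $G$, such that every $G'$ satisfying (∗) makes at least one of them true.*

**Proof.** If $G$ has no route, take $\{E\}$. Otherwise we assign a set $X$ and a *type* to each $G'$ satisfying (∗).

Choose a full route $Q$ with shortest middle $Q[u,v]$. If the middle is one edge, let $F$ consist of that edge. Otherwise let $F$ be the union of all pieces equivalent to a piece that meets the middle. In both cases $F$ contains the middle, and by Lemma 6.5 no shortcut meets $F$.

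Choose a shortcut $Z_1$ starting at $u$ and a shortcut $Z_2$ ending at $v$, with $Z_1=Z_2$ if possible. If this is impossible they are internally disjoint, since a common internal vertex would give a shortcut from $u$ to $v$. Let $P_1,P_2$ be their bypasses. Let $y_1$ be the first edge of $Z_1$ and $y_2$ the last edge of $Z_2$. Put
$$X=F\cup Q\cup\big((Z_1\cup Z_2)-\{y_1,y_2\}\big).$$
This set contains no shortcut, so by (1) it is false in $G$.

The type of $G'$ records:

- the sets $F$, $P_1\cap D$, and $P_2\cap D$;
- for $i=1,2$, the edge $y_i$ and the direction in which $P_i$ traverses it *in $G$*;
- whether $Z_1=Z_2$, and if so, the order of $y_1,y_2$ on $P_1$ *in $G$*.

By Lemma 6.6 there are at most $3(2^{7d+7}+m)4^d(2m)^2$ types. It suffices to show that $X$ is true in every network $G''$ of the same type, since we may then keep one set for each type.

Mark the objects chosen for $G''$ with double primes. The routes $P_1$ and $P_1''$ of $G$ have the same diodes, so both lie in $H(P_1)$. They traverse $y_1$ in the same direction in $G$. By Corollary 6.2 and Claim 3.2(a), they do so in $G''$. Hence in $G''$ the part of $P_1$ before $y_1$ is a conducting path from $s$ to $u''$.

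This part does not contain $y_2$. If $Z_1\neq Z_2$, then $y_2\notin P_1$. If $Z_1=Z_2$ and $y_1\ne y_2$, then Claim 3.2(b) shows that $y_1$ precedes $y_2$ on $P_1$ in $G''$, as it does on $P_1''$. So this part lies in $X$.

Symmetrically, $X$ contains a conducting path from $v''$ to $t$ in $G''$. Finally, $F$ contains $Q''[u'',v'']$. So $X$ is true in $G''$. □

**Corollary 6.8** *For each $a\in Y\subseteq E$ there is a family $\mathcal L(Y,a)$ of $O(2^{9d}m^3)$ subsets $X$ of $Y$, each with $X-a$ false in $G$, that has the following property. Suppose $G'$ agrees with $G$ within $Y-a$ and has a route in $Y$ through $a$. Then some member of $\mathcal L(Y,a)$ contains a route of $G'$ traversing $a$ in that same direction.*

**Proof.** Restrict both networks to $Y$. In $G$, make $a$ a diode joining two new vertices. In $G'$, make $a$ a diode with the direction in question. Apply Proposition 6.7 with $A=\{a\}$ and at most $d+1$ diodes. □

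## 7 Learning Networks with Few Diodes

A *certificate* for $G$ is a family of subsets of $E$ such that every network on $E$ taking the same values as $G$ on the family computes $f_G$. The competing network may have any number of diodes.

**Theorem 7.1** *Every network with $m$ edges and at most $d$ diodes has a certificate of size $O(2^{10d}m^5)$.*

**Proof.** We list tests that depend only on $G$, and show that a network $G'$ passing them agrees with $G$ within larger and larger sets.

One step occurs repeatedly. Suppose we have agreement within $Y-a$, and no route of $G$ in $Y$ contains $a$. All members of $\mathcal L(Y,a)$ are then false in $G$. Testing them shows that $G'$ has no route in $Y$ through $a$, and so gives agreement within $Y$. We call this *adding an unused edge*.

We establish agreement within $U\cup A$ for every $A\subseteq D$, by induction on $|A|$. Assume agreement within $(U\cup A)-a$ for each $a\in A$.

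*Case 1: no route of $G$ in $U\cup A$ contains $A$.* If $A=\emptyset$, test the false set $U$. Otherwise apply Proposition 6.7 to the restriction to $U\cup A$, and test the resulting family. Then $G'$ has no route in $U\cup A$ containing $A$, and agreement follows.

*Case 2: $G$ has a route $P$ with $P\cap D=A$.* Build $H(P)$ from $P$ by adding ears. Testing $P$ and all sets $P-x$ gives agreement within $P$, and shows that $P+e$ is a circuit in both networks.

Suppose we have reached $H$, with agreement within $H$ and the same circuits in $H+e$. Let $R$ be the next ear, put $H'=H\cup R$, and choose $Z$ as in Lemma 6.1. We make four groups of tests.

1. For each $r\in R$, obtain agreement within $H'-r$ by adding the edges of $R-r$ to $H$, one at a time, as unused edges.

2. Test $P$, $P_Z$, and all sets obtained from $P\cup Z$ by deleting at most two edges. These include the minimal true and maximal false subsets of $P\cup Z$, so we have agreement within $P\cup Z$. By Lemma 6.1, $H'+e$ has the same circuits in both networks.

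3. For each edge, and each direction in which a route of $G$ in $H'$ traverses it, test one such route. The tested sets are $s$-$t$ paths of $G'$ and are true there, so they conduct. By Claim 3.2(a), every route of $G$ in $H'$ is a route of $G'$.

4. Test $\mathcal L(H',a)$ for each $a\in A$.

Suppose some route of $G'$ in $H'$ is not a route of $G$. By Claim 3.2(a), it traverses some $a\in A$, in $G'$, in the direction opposite to that used by the routes of $G$ in $H'$. The outer induction gives agreement within $H'-a$. So some $X\in\mathcal L(H',a)$ contains a route of $G'$ using this opposite direction. Since $X-a$ is false, Claim 3.1(c) shows that $X$ contains no route of $G$. Thus $G'$ fails a test.

Hence we have agreement within $H'$, and eventually within $H(P)$. The remaining edges of $U\cup A$ lie on no route of $G$ in $U\cup A$, and are added as unused edges.

For each of the at most $2^d$ sets $A$, we have used $O(m^2)$ families of size $O(2^{9d}m^3)$ and $O(m^3)$ other tests. □

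Let $\mathcal C_k$ be the class of functions computed by networks on $E$ with at most $k$ diodes. A network needs at most $2m+2$ vertices, so $\log|\mathcal C_k|=O(m\log m)$. Theorem 7.1 leads to the following halving algorithm.

**Learning Algorithm**

*Input:* Finite set $E$, and a network on $E$ given by an oracle for its function $f$.

*Output:* A network computing $f$.

For $k=0,1,2,\dots$, repeat the following round until told to advance $k$.

1. Let $\mathcal V$ consist of the members of $\mathcal C_k$ consistent with all answers so far. If $\mathcal V$ is empty, advance $k$. Otherwise let $\mu$ be the pointwise majority of $\mathcal V$, with ties broken arbitrarily.
2. If $\mu\in\mathcal C_k$, query a smallest certificate of a network that computes $\mu$ with at most $k$ diodes. If all answers agree with $\mu$, return that network.
3. If $\mu\notin\mathcal C_k$, choose a minimal $Y\subseteq E$ such that no member of $\mathcal C_k$ equals $\mu$ on all subsets of $Y$. For each $y\in Y$, choose a network on $Y-y$, with at most $k$ diodes, that computes $\mu$ there. Query a smallest certificate of each of these networks, and query $Y$. If all answers agree with $\mu$, advance $k$.

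**Theorem 7.2** *On a network with $m\ge2$ edges and $d$ diodes, the Learning Algorithm returns an equivalent network after $O(2^{10d}m^7\log m)$ queries. It needs no information about $d$ or the positions of the diodes.*

**Proof.** An output in Step 2 is correct by the definition of a certificate. If all answers in Step 3 agree with $\mu$, then $f=\mu$ on $Y$ and on every proper subset of $Y$, so $f\notin\mathcal C_k$. Thus $k$ advances only when $f\notin\mathcal C_k$, and it never exceeds $d$.

Any round that neither returns nor advances $k$ finds a set on which $f\ne\mu$. This removes at least half of $\mathcal V$. So there are $O(m\log m)$ rounds for each $k$. By Theorem 7.1, each round makes $O(2^{10k}m^6)$ queries. Summing over $k\le d$ gives the bound. □

Theorems 5.1 and 7.2 together give the threshold.

**Corollary 7.3** *Networks with $m$ edges and at most $d(m)$ diodes can be learned with $m^{O(1)}$ membership queries if and only if $d(m)=O(\log m)$. This holds for deterministic and for randomized learners, whether or not the set of diodes is given.*

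## 8 Conclusions and Open Questions

For graphic ports, the polynomial query bound for learning in [3] extends to logarithmically many directed edges, and no further. The same threshold governs certificates. The function $g$ of Section 5 is computed by the frame with $h_0,\dots,h_k$ placed on new vertices. By Lemmas 5.1 and 5.2, any certificate for it needs a separate query for each of the $2^k$ keys.

Unlike the algorithms of [3], our learner is not shown to run in polynomial time, since it searches through all consistent networks. We leave open whether time $2^{O(d)}m^{O(1)}$ is possible, or even polynomial time for each fixed $d$. We have also not optimized the base of the exponential, which our bounds place between $2^{1/9}$ and $2^{10}$.

Finally, the oracle makes sense for a regular matroid with sign constraints on $d$ elements. The lower bound applies to that class because it contains the graphic case. The upper bound uses the order of vertices along a path, and we do not know whether it extends.
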